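\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\EE}{\mathbb{E}}

\title{An Elementary Convergence Proof for the One-Pass Generalized Factorization Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lin and Ye that their
one-pass algorithm learns a generalized Factorization Machine (gFM) from Gaussian
instances at a linear rate. One scalar Chernoff bound takes the place of six
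concentration estimates, and one matrix identity takes the place of the analysis of
canonical angles. No matrix concentration inequality or singular vector perturbation
theorem is needed. The argument also yields a stronger statement: in dimension $d$
and rank $k$, the mini-batch size scales as $k^{2}d$ instead of $k^{3}d$, and the
contraction factor is smaller by the condition number of the target matrix.
\end{abstract}

\section{Introduction}

Regression models often need to account for interactions between features. The
Factorization Machine \citep{rendle} does so by adding a quadratic form with few
parameters to a linear predictor. In the generalized model (gFM) of \citet{linye},
this form is given by any symmetric low rank matrix. Symmetric rank-one matrix
sensing and real phase retrieval are the special cases without a linear term.

\citet{linye} introduced a streaming solver, One-Pass gFM, and proved that it
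converges linearly on Gaussian instances. Their proof has two parts. The
probabilistic part consists of six concentration estimates, four of them based on the
matrix Bernstein inequality. The main one requires a blockwise calculation with
Gaussian moments of order eight. The deterministic part follows the noisy power
method \citep{hardtprice}. It starts from Wedin's theorem and solves coupled
recursions for two errors and the tangent of a canonical angle.

Later work kept this outline. \citet{slm,ifm} treat sub-gaussian instances and reduce
the batch size from order $k^{3}d$ to $k^{2}d$ by combining the matrix Bernstein and
Hanson--Wright inequalities. The first of these papers takes its deterministic part
from \citet{linye}. When there is no linear term, \citet{soltani} give sample bounds
free of the condition number, for different algorithms that compute an exact or
approximate low rank projection in every iteration. We know of no earlier
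simplification of the analysis of One-Pass gFM itself.

In this paper we replace both parts of the proof. In the probabilistic part we never
split the residual into its linear and quadratic terms. Along a fixed direction, each
update is then an average of products of two subexponential variables, and one scalar
inequality covers all cases. In the deterministic part we measure a subspace by how
much of the target matrix it misses. An identity involving the pseudo-inverse bounds
this quantity by twice the current sampling error, which leaves a single geometric
recursion.

Section 2 fixes the model and notation. Section 3 recalls the algorithm and states
the guarantee, Section 4 proves it, and Section 5 concludes.

\section{Generalized Factorization Machine (gFM)}

This section describes the model and the moment identities behind the algorithm. The
instances are independent copies of $\x\sim\mathcal{N}(0,I_{d})$, with noise-free
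labels
\[
y=\x^{\top}\w^{*}+\x^{\top}M^{*}\x\ .
\]
Here $\w^{*}\in\mathbb{R}^{d}$, and $M^{*}\in\mathbb{R}^{d\times d}$ is symmetric of
rank $k\geq1$, possibly indefinite. Its nonzero singular values are
$\sigma_{1}^{*}\geq\dots\geq\sigma_{k}^{*}$. We write $\|\cdot\|_{2}$ for the
Euclidean or spectral norm and $\|\cdot\|_{*}$ for the nuclear norm. The
pseudo-inverse $M^{*\dagger}$ satisfies $M^{*}M^{*\dagger}M^{*}=M^{*}$ and
$\|M^{*\dagger}\|_{2}=1/\sigma_{k}^{*}$. All projectors are orthogonal.

\subsection{gFM and Gaussian Moments}

Let $f(\x)=\x^{\top}\w+\x^{\top}M\x$ with $M$ symmetric. For every unit vector $\bv$,
\begin{equation}
\EE\big[f(\x)\,\bv^{\top}\x\big]=\bv^{\top}\w\ ,\qquad
\tfrac{1}{2}\EE\big[f(\x)\,((\bv^{\top}\x)^{2}-1)\big]=\bv^{\top}M\bv\ .
\label{eq:moments}
\end{equation}
To check these standard identities, rotate $\bv$ to the first coordinate axis. The
only monomials of $f$ that contribute are $x_{1}$ in the first identity and
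$x_{1}^{2}$ in the second, and $\EE[x_{1}^{2}(x_{1}^{2}-1)]=2$.

\section{One-Pass gFM}

We now recall the algorithm and state its guarantee. The residual of an estimate
$(\w^{(t)},M^{(t)})$ is a polynomial of the above form, with coefficients
$\w^{*}-\w^{(t)}$ and $M^{*}-M^{(t)}$. The algorithm estimates these coefficients
on a fresh mini-batch, using the sample versions of Eq.~(\ref{eq:moments}), and adds
them to the current estimate. One step of power iteration then restores low rank.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Batch size $n$, number of updates $T$, rank $k$.
\STATE Set $\w^{(0)}=\boldsymbol{0}$ and $M^{(0)}=0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Read $n$ new pairs $(\x_{i},y_{i})$ and set
$r_{i}=y_{i}-\x_{i}^{\top}\w^{(t)}-\x_{i}^{\top}M^{(t)}\x_{i}$.
\STATE $\w^{(t+1)}=\w^{(t)}+\frac{1}{n}\sum_{i}r_{i}\x_{i}$ and
$G^{(t)}=M^{(t)}+\frac{1}{2n}\sum_{i}r_{i}(\x_{i}\x_{i}^{\top}-I)$.
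\STATE If $t=0$, let $U^{(0)}$ hold the top $k$ left singular vectors of $G^{(0)}$.
\STATE $U^{(t+1)}=\mathrm{QR}(G^{(t)}U^{(t)})$ and $V^{(t+1)}=G^{(t)}U^{(t+1)}$.
\STATE Let $M^{(t+1)}$ be the symmetric part of $U^{(t+1)}V^{(t+1)\top}$.
\ENDFOR
\ENSURE $\w^{(T)},U^{(T)},V^{(T)}$.
\end{algorithmic}
\caption{One-Pass gFM \citep{linye}}
\label{alg}
\end{algorithm}

Algorithm \ref{alg} is that of Lin and Ye with the batches numbered from zero. In
their notation, $G^{(t)}=H_{1}^{(t)}-\frac{1}{2}h_{2}^{(t)}I+M^{(t)}$. The QR step
returns $k$ orthonormal columns whose span contains the range of its input. We denote
the recovery error by
\[
\epsilon_{t}=\|\w^{*}-\w^{(t)}\|_{2}+\|M^{*}-M^{(t)}\|_{2}\ ,\qquad
\text{so that}\quad\epsilon_{0}=\|\w^{*}\|_{2}+\sigma_{1}^{*}\ .
\]

\begin{thm}
\label{thm:main}
Let $0<\eta<1$ and $0<\rho\leq\sigma_{k}^{*}/\epsilon_{0}$. With probability at least
$1-\eta$, Algorithm \ref{alg} satisfies $\epsilon_{t}\leq\rho^{t}\epsilon_{0}$ for
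all $0\leq t\leq T$, provided
\begin{equation}
n\geq\Big(3d+\log\frac{8T}{\eta}\Big)
\max\Big\{\frac{3840\,k}{\rho},\ 4\log\frac{4nT}{\eta}\Big\}^{2}\ .
\label{eq:n}
\end{equation}
\end{thm}

Since $\rho\leq1$, Eq.~(\ref{eq:n}) holds whenever $n\geq Ck^{2}d/\rho^{2}$, where
$C=4\cdot3840^{2}\log^{3}(8nT/\eta)$. We have not optimized the constants. Lin and Ye
allow any $C$ that is polylogarithmic in $d,n,T,1/\eta$, so their main theorem
follows.

\begin{cor}[Theorem 1 of \citealp{linye}]
\label{cor}
Let $b=4\sqrt{5}\sigma_{1}^{*}/\sigma_{k}^{*}+3$. With probability at least $1-\eta$,
we have $\epsilon_{t}\leq\delta^{t}(\|\w^{*}\|_{2}+\|M^{*}\|_{2})$ for all
$0\leq t\leq T$, provided
\begin{equation}
n\geq Cb^{2}k^{3}d/\delta^{2}\ ,\qquad
0<\delta\leq\frac{b\,\sigma_{k}^{*}}
{4\sqrt{5}\sigma_{1}^{*}+3\sigma_{k}^{*}+4\sqrt{5}\|\w^{*}\|_{2}}\ .
\label{eq:delta}
\end{equation}
\end{cor}

\begin{proof}
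Take $\rho=\delta/b$. Then $\rho\leq\sigma_{k}^{*}/\epsilon_{0}$,
$n\geq Ck^{2}d/\rho^{2}$ and $\rho\leq\delta$.
\end{proof}

Thus the same hypotheses give the rate $\delta/b$, with a factor $k$ to spare in $n$.
The smallest admissible batch still depends on the condition number, through
$\rho\leq\sigma_{k}^{*}/\epsilon_{0}$.

The statement printed in \citet{linye} has $\|\w^{*}\|_{2}^{2}$ in the denominator of
Eq.~(\ref{eq:delta}). This is a misprint: their proof arrives at
Eq.~(\ref{eq:delta}) as written here. The printed statement asserts that a suitable
$\delta<1$ exists, and Corollary \ref{cor} gives this for any $\delta$ that meets
both versions of the condition. If $\w^{*}=\boldsymbol{0}$ or
$\|\w^{*}\|_{2}\geq1$, the corollary covers every $\delta$ that the printed condition
admits. For general $\w^{*}$ that stronger reading is false, as we show in Appendix
\ref{app:square}. Nothing else depends on that appendix.

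\section{Theoretical Analysis}

In this section we state one probabilistic tool and one deterministic tool, and deduce
Theorem \ref{thm:main}. The tools are proved in full in Appendices
\ref{app:prelim}--\ref{app:batch}.

The products in Eq.~(\ref{eq:moments}) can have degree four, so they need not have
exponential moments. We therefore apply Chernoff's method on the event that one factor
is bounded. The sum stays centered at its true mean, and there is no truncation bias
to estimate.

\begin{lem}
\label{lem:scalar}
Let $(A_{i},B_{i})_{i\leq n}$ be independent copies of a pair $(A,B)$ of possibly
dependent variables with $\EE e^{|A|}\leq2$ and $\EE e^{|B|}\leq2$. For every
$\lambda>0$,
\[
\Pr\Big(\frac{1}{n}\sum_{i}A_{i}B_{i}-\EE[AB]>20\lambda\ \text{ and }\
\max_{i}|A_{i}|\leq\frac{1}{4\lambda}\Big)\leq e^{-n\lambda^{2}}\ .
\]
\end{lem}

Truncation within a Chernoff bound is a classical device \citep{fuknagaev}, and
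truncation followed by a net is familiar in phase retrieval \citep{wf}. Here $A$ is
the residual, which does not depend on the direction $\bv$. The event that it is
bounded is therefore paid for only once in a union bound over directions. This gives
the following theorem, which replaces Theorem 4 and Lemmas 5--10 of \citet{linye}.

\begin{thm}
\label{thm:batch}
Fix $f(\x)=\x^{\top}\w+\x^{\top}M\x$ with $M$ symmetric, and put
$s=\|\w\|_{2}+\|M\|_{*}$. For independent standard Gaussian vectors
$\x_{1},\dots,\x_{n}$, let
\[
\be=\frac{1}{n}\sum_{i}f(\x_{i})\x_{i}-\w\ ,\qquad
E=\frac{1}{2n}\sum_{i}f(\x_{i})(\x_{i}\x_{i}^{\top}-I)-M\ .
\]
For every $\lambda>0$, both $\|\be\|_{2}$ and $\|E\|_{2}$ are at most $320\lambda s$,
except with probability at most $4\cdot9^{d}e^{-n\lambda^{2}}+2ne^{-1/(4\lambda)}$.
\end{thm}

We turn to the power iteration. For a projector $P$, define
\[
\ell(P)=\|(I-P)M^{*}\|_{2}\ .
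\]
\citet{luo} use this quantity in place of angles to study the truncated SVD. Part (a)
below is the spectral norm case of their Theorem 2. Part (b) says that a single power
step from a rough starting subspace achieves the same bound.

\begin{lem}
\label{lem:power}
Let $G=M^{*}+E$.
\begin{enumerate}
\item[(a)] If $P$ projects onto the top $k$ left singular vectors of $G$, then
$\ell(P)\leq2\|E\|_{2}$.
\item[(b)] If $P,P'$ are projectors with $\ell(P)\leq\sigma_{k}^{*}/2$ and
$(I-P')GP=0$, then $\ell(P')\leq2\|E\|_{2}$ and $\|M^{*}-P'G\|_{2}\leq3\|E\|_{2}$.
\end{enumerate}
\end{lem}

The reason for (b) is that $(I-P')M^{*}(I-P)$ is of second order: its norm is at most
$\ell(P')\ell(P)/\sigma_{k}^{*}$. A second order estimate of this kind also underlies
the analysis of Riemannian gradient descent by \citet{wei}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $\lambda>0$ by $n\lambda^{2}=3d+\log(8T/\eta)$. By Eq.~(\ref{eq:n}), the
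failure probability in Theorem \ref{thm:batch} is at most $\eta/T$, and
$960k\lambda\leq\rho/4$.

As in \citet{linye}, condition on the batches before batch $t$. This fixes
$\w=\w^{*}-\w^{(t)}$ and $M=M^{*}-M^{(t)}$. Theorem \ref{thm:batch} applies with
$f(\x_{i})=r_{i}$, $\be=\w^{(t+1)}-\w^{*}$ and $E=G^{(t)}-M^{*}$. Since $M$ has rank
at most $3k$, we have $s\leq3k\epsilon_{t}$. A union bound over $t$ shows that, with
probability at least $1-\eta$,
\begin{equation}
\|\w^{(t+1)}-\w^{*}\|_{2}\leq\frac{\rho\epsilon_{t}}{4}\ ,\qquad
\|G^{(t)}-M^{*}\|_{2}\leq\frac{\rho\epsilon_{t}}{4}\qquad(0\leq t<T)\ .
\label{eq:good}
\end{equation}

Assume Eq.~(\ref{eq:good}) and let $P_{t}=U^{(t)}U^{(t)\top}$. We show by induction
that $\epsilon_{t}\leq\rho^{t}\epsilon_{0}$ and $\ell(P_{t})\leq\sigma_{k}^{*}/2$.
For $t=0$, Lemma \ref{lem:power}(a) gives
$\ell(P_{0})\leq\rho\epsilon_{0}/2\leq\sigma_{k}^{*}/2$.

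Suppose both claims hold at some $t<T$. The QR step ensures
$(I-P_{t+1})G^{(t)}P_{t}=0$, so Lemma \ref{lem:power}(b) gives
$\ell(P_{t+1})\leq\rho\epsilon_{t}/2\leq\sigma_{k}^{*}/2$. Moreover, $M^{(t+1)}$ is
the symmetric part of $P_{t+1}G^{(t)}$, and taking symmetric parts does not increase
the spectral norm. Hence
\[
\epsilon_{t+1}\leq\|\w^{*}-\w^{(t+1)}\|_{2}+\|M^{*}-P_{t+1}G^{(t)}\|_{2}
\leq\frac{\rho\epsilon_{t}}{4}+\frac{3\rho\epsilon_{t}}{4}=\rho\epsilon_{t}\ .
\qedhere
\]
\end{proof}

\section{Conclusion}

The linear convergence of One-Pass gFM rests on two facts. A fresh batch estimates the
target to within a small multiple of the current error, and one power step enlarges
the matrix error by a factor of at most three. Both have elementary proofs. Together
they give the main theorem of Lin and Ye with a smaller batch and a faster rate. We
have not revisited their separate result for noisy data.

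\appendix

\section{Preliminary}
\label{app:prelim}

We recall the standard net argument (see, e.g., \citealp{vershynin}). There is a set
$\mathcal{S}$ of at most $9^{d}$ unit vectors such that, for every vector $\be$ and
symmetric matrix $E$,
\begin{equation}
\|\be\|_{2}\leq2\max_{\bv\in\mathcal{S}}|\bv^{\top}\be|\ ,\qquad
\|E\|_{2}\leq2\max_{\bv\in\mathcal{S}}|\bv^{\top}E\bv|\ .
\label{eq:net}
\end{equation}
Indeed, take a maximal $1/4$-separated subset of the unit sphere. The open balls of
radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, which
bounds its size. Moving a maximizing unit vector to the nearest point of
$\mathcal{S}$ changes the two forms by at most $\|\be\|_{2}/4$ and $\|E\|_{2}/2$.

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lem:scalar}}

\begin{proof}
Let $Z=\lambda AB$, and let $\chi$ be the indicator of $|A|\leq1/(4\lambda)$. Then
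\[
\chi e^{Z}\leq1+Z+\tfrac{1}{2}Z^{2}e^{|B|/4}\ .
\]
If $\chi=1$, this is Taylor's theorem, because $|Z|\leq|B|/4$. If $\chi=0$, it holds
because $1+Z+Z^{2}/2>0$.

Calculus gives $A^{2}\leq(4/e)^{2}e^{|A|/2}$ and $B^{2}\leq(8/e)^{2}e^{|B|/4}$, so
$A^{2}B^{2}e^{|B|/4}\leq19e^{(|A|+|B|)/2}$. By Cauchy--Schwarz,
$\EE e^{(|A|+|B|)/2}\leq2$. Therefore
\[
\EE[\chi e^{Z}]\leq1+\lambda\EE[AB]+19\lambda^{2}
\leq\exp(\lambda\EE[AB]+19\lambda^{2})\ .
\]
On the event in the lemma, the product $\prod_{i}\chi_{i}e^{Z_{i}}$ of $n$ independent
copies exceeds $\exp(n\lambda\EE[AB]+20n\lambda^{2})$. Markov's inequality gives the
claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:power}}

\begin{proof}
(a) The matrix $PG$ is a best approximation of $G$ of rank at most $k$, so
$\|(I-P)G\|_{2}\leq\|G-M^{*}\|_{2}=\|E\|_{2}$. Now use $M^{*}=G-E$.

(b) Write $Q=I-P$ and $Q'=I-P'$. Since $Q'GP=0$,
\[
Q'M^{*}=Q'M^{*}P+Q'M^{*}Q=-Q'EP+(Q'M^{*})\,M^{*\dagger}\,(M^{*}Q)\ .
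\]
By symmetry $\|M^{*}Q\|_{2}=\ell(P)\leq\sigma_{k}^{*}/2$. Taking norms gives
$\ell(P')\leq\|E\|_{2}+\ell(P')/2$, which is the first bound. The second follows from
$M^{*}-P'G=Q'M^{*}-P'E$.
\end{proof}

\section{Proof of Theorem \ref{thm:batch}}
\label{app:batch}

\begin{proof}
We may assume $s>0$. For a unit vector $\bv$ put
$q_{\bv}=(1+(\bv^{\top}\x)^{2})/4$, and note that
$\EE e^{q_{\bv}}=\sqrt{2}\,e^{1/4}<2$.

Let $A=f(\x)/(4s)$. Write $\w=c_{0}\bu_{0}$ and diagonalize
$M=\sum_{j\geq1}c_{j}\bu_{j}\bu_{j}^{\top}$, with unit vectors $\bu_{j}$. Then
$\sum_{j\geq0}|c_{j}|=s$ and $|A|\leq\sum_{j\geq0}(|c_{j}|/s)\,q_{\bu_{j}}$, so
$\EE e^{|A|}\leq2$ by convexity. By Markov's inequality,
$\max_{i}|A_{i}|\leq1/(4\lambda)$ except with probability at most
$2ne^{-1/(4\lambda)}$.

For each $\bv\in\mathcal{S}$, consider the four variables
\[
B=\pm\tfrac{1}{2}\bv^{\top}\x\ ,\qquad B=\pm\tfrac{1}{4}((\bv^{\top}\x)^{2}-1)\ .
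\]
Each has $|B|\leq q_{\bv}$, so Lemma \ref{lem:scalar} applies. By
Eq.~(\ref{eq:moments}), the deviation $\frac{1}{n}\sum_{i}A_{i}B_{i}-\EE[AB]$ equals
$\pm\bv^{\top}\be/(8s)$ for the first pair and $\pm\bv^{\top}E\bv/(8s)$ for the
second. Outside a further event of probability at most
$4\cdot9^{d}e^{-n\lambda^{2}}$, both $|\bv^{\top}\be|$ and $|\bv^{\top}E\bv|$ are thus
at most $160\lambda s$ for all $\bv\in\mathcal{S}$. Eq.~(\ref{eq:net}) finishes the
proof.
\end{proof}

\section{The Exponent of $\|\w^{*}\|_{2}$}
\label{app:square}

This appendix is not part of the proof of Theorem \ref{thm:main}. It shows that
Corollary \ref{cor} becomes false if $\|\w^{*}\|_{2}$ is squared in
Eq.~(\ref{eq:delta}), for any polylogarithmic $C$.

Multiplying $(\w^{*},M^{*})$ by a positive scalar changes neither $b$ nor
$\epsilon_{t}/\epsilon_{0}$. For a small enough scalar, the squared condition admits
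any given $\delta<1$. The squared version would therefore hold with no restriction on
$\w^{*}$ at all. Taking $d=T=2$, $k=1$, $\eta=1/n$ and $\delta^{2}=2Cb^{2}/n$, it would
give $\epsilon_{2}\leq\epsilon_{0}\,\mathrm{polylog}(n)/n$ with probability at least
$1-1/n$. The following example rules this out.

\begin{prop}
Let $d=T=2$, $k=1$, $\w^{*}=(1,0)^{\top}$ and $\sigma=n^{-4/5}$. There is $c>0$ such
that, for all large $n$, some target $M^{*}=\sigma\bu\bu^{\top}$ with $\|\bu\|_{2}=1$
has $\Pr(\epsilon_{2}\geq c\sigma)\geq cn^{-3/10}$.
\end{prop}

\begin{proof}
It suffices to prove the bound when $\bu$ is uniform on the circle and independent of
the instances. Below, $c$ denotes positive absolute constants.

\emph{First batch.} Write $G^{(0)}=W+R$, where
\[
W=\frac{1}{2n}\sum_{i}(\x_{i}^{\top}\w^{*})(\x_{i}\x_{i}^{\top}-I)\ ,\qquad
\|R\|_{2}\leq\frac{\sigma}{2n}\sum_{i}(\|\x_{i}\|_{2}^{4}+\|\x_{i}\|_{2}^{2})\ .
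\]
The three distinct entries of a summand of $W$ are linearly independent centered
polynomials. So $\sqrt{n}\,W$ converges in law to a nondegenerate Gaussian symmetric
matrix, whose singular values are almost surely distinct. Together with the law of
large numbers, this gives an event of probability at least $1/2$, independent of
$\bu$, on which $\|R\|_{2}=O(\sigma)$ and the singular values of $W$ differ by at
least $cn^{-1/2}$. We work on this event.

Let $\ba=U^{(0)}$, an eigenvector of $G^{(0)}$ with eigenvalue $\mu$. Let $\ba'$ be a
unit eigenvector of $W$ for its eigenvalue $\mu'$ of smaller modulus. Then
$|\mu|-|\mu'|\geq cn^{-1/2}$ and $(\mu-\mu')\ba'^{\top}\ba=\ba'^{\top}R\ba$, so
$|\ba'^{\top}\ba|=O(n^{-3/10})$. With conditional probability at least $cn^{-3/10}$,
the vector $\bu$ lies within $n^{-3/10}$ of $\ba'$, and then
$|\bu^{\top}\ba|=O(n^{-3/10})$. Also $U^{(1)}=\pm\ba$ and
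$M^{(1)}=\mu\ba\ba^{\top}$, so $\epsilon_{1}\geq|\mu|-\sigma\geq cn^{-1/2}$.

\emph{Second batch.} Condition on such an outcome. Let $f$ be the new residual
polynomial and $E=G^{(1)}-M^{*}$. The polynomial $f/\epsilon_{1}$ lies in a fixed
compact set of nonzero polynomials. Hence $f(\x)((\ba^{\top}\x)^{2}-1)/\epsilon_{1}$
has variance bounded below, and the entries of $f(\x)(\x\x^{\top}-I)/\epsilon_{1}$
have bounded third absolute moments. By the Berry--Esseen and Chebyshev inequalities,
with probability at least $1/2$,
\[
|\ba^{\top}E\ba|\geq c\epsilon_{1}n^{-1/2}\ ,\qquad
\|E\|_{2}=O(\epsilon_{1}n^{-1/2})\ .
\]
In comparison, $\|M^{*}\ba\|_{2}=O(n^{-11/10})=o(\epsilon_{1}n^{-1/2})$. Since
$U^{(2)}$ is parallel to $M^{*}\ba+E\ba$, we get $|\ba^{\top}U^{(2)}|\geq c$.

Let $\bv$ be a unit normal to $U^{(2)}$. As $\bu$ is within $o(1)$ of a unit normal to
$\ba$, we have $|\bv^{\top}\bu|\geq c$. Finally $\bv^{\top}M^{(2)}\bv=0$, so
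$\epsilon_{2}\geq\bv^{\top}M^{*}\bv\geq c\sigma$.
\end{proof}

\end{document}
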